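# Evolvability in Arbitrarily Changing Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman (2011) proved that large-margin halfspaces are evolvable distribution-independently under every well-behaved loss function. He remarked that his algorithm still finds a beneficial mutation when the loss changes between generations. We ask whether evolution still *converges* when an adversary chooses a new loss function, and even a new distribution, in every generation. Feldman's algorithm does not, already on a fixed distribution over three points.

We then determine which concept classes can evolve in such environments. When computation is unrestricted, they are exactly the classes learnable from statistical queries (SQ). The number of generations with poor performance is polynomial, and it does not grow with the time for which the adversary acts. The proof rests on a new geometric parameter, the *centered margin*, which characterizes distribution-independent SQ learnability. One consequence is that a class is SQ learnable if and only if its dual class is.

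For linear threshold functions we give a polynomial-time evolution algorithm that allows the margin to be exponentially small. If one-way functions exist, polynomial time cannot be achieved for all efficiently SQ learnable classes.

## 1 Introduction

The conditions under which a lineage is selected rarely stay the same for long. Even when the ideal response to each situation is fixed, the frequencies of the situations change, and so does the price of an imperfect response. In Valiant's model of evolvability [24] these three ingredients are the target function, the distribution and the loss function, and all three are held fixed. A distribution-independent algorithm must cope with every distribution, but it faces only one during its run. This is central to the analysis, since performance then serves as a potential function. Once the environment moves, a mutation that was beneficial in one generation may be harmful in the next. A long sequence of improvements may then lead nowhere.

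### 1.1 Prior Work

In a fixed environment, evolvability with Boolean loss is equivalent to learning from correlational statistical queries [7]. Evolvability with quadratic loss is equivalent to SQ learning [8]. Feldman [9] showed that Boolean loss does not suffice even for conjunctions. He also gave a simple monotone algorithm that evolves large-margin halfspaces under any *well-behaved* loss.

Our question comes from Remark 4.8 of [9]. It observes that a beneficial mutation still exists when the loss depends on the point and changes arbitrarily between generations. This is correct as a statement about a single step, but it does not address convergence. Kanade, Valiant and Vaughan [15] studied a different kind of change, in which the target drifts slowly under a fixed distribution.

| Concept class | Distribution | Loss | Efficient | Reference |
|---|---|---|---|---|
| large-margin halfspaces | any, fixed | well-behaved, fixed | yes | [9] |
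| efficiently SQ learnable | any, fixed | quadratic | yes | [8] |
| halfspaces with margin $2^{-\mathrm{poly}(n)}$ | changes arbitrarily | well-behaved, changes arbitrarily | yes | Theorem 4.5 |
| SQ learnable | changes arbitrarily | well-behaved, changes arbitrarily | not in general | Theorem 4.4 |

Table 1: Distribution-independent evolvability with non-linear loss functions.

Weak SQ learnability over a fixed distribution is characterized by the SQ dimension [3]. Distribution-independent SQ learnability is characterized by a statistical dimension that ranges over reference distributions and measures on input distributions [10]. Geometry has so far captured less. Margin describes only weak learning from correlations [7, 19], and Patel [23] recently showed that an SQ learnable class need not embed into halfspaces of polynomial dimension.

Decision making against changing environments has been studied through minimax arguments over priors [18, 11]. The closest such work is that of Chen and Rakhlin [5], which treats query-based and locally private feedback. It gives risk and regret bounds for a learner that chooses its hypotheses freely. We seek a mistake bound in the sense of Littlestone [20], for a process in which every change of hypothesis must pass selection under an unknown loss.

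### 1.2 Our Results

We let an adversary, who sees the current hypothesis, choose the distribution and a point-dependent well-behaved loss in each generation. A generation is *bad* if the current hypothesis has loss above $\epsilon$ in it. We require a polynomial bound on the number of bad generations that is independent of the time horizon.

Our main result (Theorem 4.4) concerns classes for which $\log|C|$ and $\log|X|$ are polynomial. With computation unrestricted, the following are equivalent:

1. $C$ is evolvable in changing environments.
2. $C$ is SQ learnable distribution-independently.
3. $C$ has inverse-polynomial centered margin.
4. The dual class of $C$ is SQ learnable distribution-independently.

The third condition says the following. For every prior on $C$ there are a hypothesis and an embedding in which the concept vectors average to zero, while each concept vector is positively correlated with every point on which the hypothesis gets that concept wrong. The proof in [9] turns on the correlation between the target's weight vector and the errors of the current hypothesis. Our theorem shows that every SQ learnable class has this property, provided the embedding may depend on the prior.

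Our algorithms are nearly monotone. From a clean initial state, every mutation that is adopted strictly improves performance in the environment that selects it. From an arbitrary state the same holds outside one reset phase, whose decreases in performance sum to less than $\epsilon$. The hypotheses are randomized, as the model of [9] permits.

For halfspaces with margin $\gamma$ in $\mathbb{R}^n$ we obtain an efficient algorithm (Theorem 4.5). From a clean start it has $O(n^4\log^2(2/\gamma)\log(2n/\epsilon))$ bad generations. This covers all linear threshold functions over $\{0,1\}^n$. The algorithm is a randomized ellipsoid method, related to the rescaling algorithms of [2, 6], the mistake-bound algorithm of [21] and covariance adaptation in evolution strategies [13].

Two further negative results complete the picture. The algorithm of [9] can stall for exponentially many generations when only the loss changes (Theorem 3.5). If one-way functions exist, the equivalence above fails for polynomial-time algorithms (Theorem 3.6).

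## 2 Preliminaries

A concept class $C$ is a family of functions from a domain $X$ to $\{-1,1\}$, parameterized by a dimension $n$. We write $B_N$ for the Euclidean unit ball of $\mathbb{R}^N$. Except when we discuss halfspaces, $C$ and $X$ are finite and we identify $C$ with the matrix $(f(x))_{f,x}$. The *dual class* $C^*$ is the transposed matrix. To exclude trivial cases, we assume that the matrix has two distinct rows and two distinct columns.

Let $u$ be uniform on the unit sphere of $\mathbb{R}^N$, where $N\ge3$. The density of $u_1$ is at most $\sqrt N$. Since $\mathbf{E}u_1^2=1/N$ and $\mathbf{E}u_1^4\le3/N^2$, the Hölder and Paley–Zygmund inequalities give

$$\mathbf{E}|u_1|\ge \frac1{\sqrt{3N}},\qquad \mathbf{Pr}\Big[u_1\ge\frac1{2\sqrt N}\Big]\ge\frac3{32}. \tag{1}$$

A *cap around* a vector $v\ne0$ is the set of unit vectors $u$ with $\langle u,v\rangle\ge\vartheta\|v\|$, for some $\vartheta\in[0,1)$. A uniform point of such a cap can be written as

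$$u=\mu\,\frac{v}{\|v\|}+u^\perp,\qquad 0\le\mu\le1,\qquad \mathbf{E}\mu\ge\frac1{\sqrt{3N}}. \tag{2}$$

Given $\mu$, the vector $u^\perp$ is uniform on a centered sphere of radius at most 1 in the hyperplane orthogonal to $v$.

### 2.1 The Statistical Query Learning Model

For a target $f$ and a distribution $D$, a statistical query [17] of tolerance $\tau$ is a function $\psi:X\times\{-1,1\}\to[-1,1]$. It is answered by any value within $\tau$ of $\mathbf{E}_D[\psi(x,f(x))]$.

We call $C$ *SQ learnable* if one algorithm, for every $f\in C$ and every $D$, finds a Boolean hypothesis of error at most $\epsilon$ with probability at least $2/3$. The number of queries and $1/\tau$ must be polynomial in $n$ and $1/\epsilon$. Here and for evolution algorithms, we restrict running time only when we say *efficiently*.

### 2.2 Evolvability

Let $L:\{-1,1\}\times[-1,1]\to\mathbb{R}^+$ be a loss function. For a label $y$, put $\ell(z)=L(y,y(1-z))$ for $z\in[0,2]$. Following [9], $L$ is *well-behaved* with bounds $a,A,B>0$ if, for both labels, $\ell$ is twice differentiable and

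$$\ell(0)=\ell'(0)=0,\qquad \ell(2)=2,\qquad \ell'\ge A\ell^a,\qquad \ell''\le B.$$

We treat the bounds as constants. An example is the quadratic loss $\ell(z)=z^2/2$. The conditions imply $0\le\ell\le2$, $0\le\ell'\le2B$ and $A\le\ell'(2)\le2B$. For $0<\delta\le\min\{1,A/B\}$, Taylor's theorem then gives

$$0\le\ell(\delta)\le B\delta^2/2,\qquad A\delta/2\le2-\ell(2-\delta)\le2B\delta. \tag{3}$$

An *environment* $E$ consists of a distribution $D$ and a well-behaved loss $L_x$ for each point $x$. The loss of a possibly randomized hypothesis $r:X\to[-1,1]$ is $\mathrm{Loss}_E(r)=\mathbf{E}[L_x(f(x),r(x))]$, where $x\sim D$. Its performance is $1-\mathrm{Loss}_E(r)$. The *gain* of a mutation is the change in performance that it causes.

An evolution algorithm consists of a class of representations of hypotheses and a randomized mutation procedure. We use the selection rule $\mathtt{SelNB}$ of [24, 8, 9], with tolerance $t$, pool size $p$ and sample size $s$. It draws $p$ independent mutations of the current representation. It then estimates their performance, and that of the current representation, from $s$ examples each. A mutation is *beneficial* if its estimated gain is at least $t$, and *neutral* if that estimate lies in $(-t,t)$.

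The rule returns a uniformly random beneficial member of the pool, counted with multiplicity. If there is none, it returns a random neutral member. If there is none of these either, the lineage becomes extinct, and we assign it loss 2 from then on.

### 2.3 Definition of Evolvability in Changing Environments

The target $f\in C$ is fixed. In generation $i$, a possibly randomized adversary chooses an environment $E_i$, knowing $f$ and the whole history up to the current representation $r_i$. One application of $\mathtt{SelNB}$ in $E_i$ then produces $r_{i+1}$. Generation $i$ is *bad* if $\mathrm{Loss}_{E_i}(r_i)>\epsilon$.

**Definition 2.1** *A class $C$ is* evolvable in changing environments *if there is a polynomial $K(n,1/\epsilon)\ge1$ with the following property. For all $n$, $\epsilon\in(0,1)$ and $T$, there are an evolution algorithm and parameters $1/t,p,s\le\mathrm{poly}(n,1/\epsilon,T)$ such that, for every $f\in C$, every initial representation and every adversary, with probability at least $1-\epsilon$ at most $K$ of the first $T$ generations are bad.*

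*The class is* efficiently *evolvable in changing environments if, in addition, mutations and hypotheses are computed by a uniform algorithm in time $\mathrm{poly}(n,1/\epsilon,T)$.*

The essential requirement is that $K$ does not depend on $T$.

## 3 The Centered Margin and Lower Bounds

We begin with the parameter that governs both our lower and our upper bounds.

**Definition 3.1** *Let $\lambda$ be a distribution over $C$. A* $\lambda$-centered embedding with margin $\gamma$ *consists of a hypothesis $h:X\to\{-1,1\}$ and vectors $w_f,\Phi(x)$ in the unit ball of a Euclidean space, such that*

1. $\mathbf{E}_{f\sim\lambda}[w_f]=0$;
2. $\langle w_f,\Phi(x)\rangle\ge\gamma$ *for all $f\in C$ and $x\in X$ with $f(x)\ne h(x)$.*

*The* centered margin $\mathrm{CM}(C)$ *is the supremum of all $\gamma$ for which every $\lambda$ has such an embedding.*

Suppose that $C$ consists of homogeneous halfspaces with unit normals $v_f$ and ordinary margin $\gamma$. Put $\bar v=\mathbf{E}_\lambda v_f$, and take $w_f=(v_f-\bar v)/2$, $h(x)=\mathrm{sign}\langle\bar v,x\rangle$ and $\Phi(x)=-h(x)x$. This shows that $\mathrm{CM}(C)\ge\gamma/2$.

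The dual description of the centered margin measures how well both labels can imitate one product distribution. For a real matrix $\nu$ on $C\times X$, let

$$\|\nu\|_*=\max_{\chi,\phi}\sum_{f,x}\nu(f,x)\chi(f)\phi(x),$$

where $\chi$ and $\phi$ take values in $[-1,1]$. The maximum is attained at $\pm1$-valued functions.

**Definition 3.2** *The* coupling discrepancy $\kappa(C)$ *is the minimum of $\max_{y=\pm1}\|\pi_y-\lambda\times P\|_*$. The minimum ranges over distributions $\lambda$ on $C$, distributions $P$ on $X$, and distributions $\pi_y$ supported on $\{(f,x):f(x)=y\}$.*

The definition is symmetric in rows and columns, so $\kappa(C^*)=\kappa(C)$. The next theorem is modeled on the equivalence between margin and discrepancy due to Linial and Shraibman [19].

**Theorem 3.3** $\kappa(C)/4\le\mathrm{CM}(C)\le6\kappa(C)$. *In particular, $\mathrm{CM}(C)$ and $\mathrm{CM}(C^*)$ differ by a factor of at most 24.*

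**Proof:** Write $\kappa=\kappa(C)$. For the lower bound, fix $\lambda$ and consider the following finite zero-sum game. The minimizing player chooses a triple $(x,f_{1},f_{-1})$ with $f_y(x)=y$ for both $y$. The maximizing player chooses a label $b$ and $\pm1$-valued functions $\chi,\phi$. The payoff is $\bar\chi(f_b)\phi(x)$, where $\bar\chi=(\chi-\mathbf{E}_\lambda\chi)/2$.

Given a mixed strategy of the minimizer, let $P$ be the law of $x$ and let $\pi_y$ be the law of $(f_y,x)$. The best response earns $\frac12\max_y\|\pi_y-\lambda\times P\|_*\ge\kappa/2$. By the minimax theorem, some distribution over $(b,\chi,\phi)$ earns at least $\kappa/2$ against every triple.

In the $L_2$ space of this distribution, define $w_f=\bar\chi(f)$ and $\Phi_y(x)=\phi(x)\mathbf 1[b=y]$. These vectors have norm at most 1, and $\mathbf{E}_\lambda w_f=0$. For every triple,

$$\langle w_{f_1},\Phi_1(x)\rangle+\langle w_{f_{-1}},\Phi_{-1}(x)\rangle\ge\kappa/2 .$$

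Hence each $x$ has a label $y(x)$ such that $\langle w_f,\Phi_{y(x)}(x)\rangle\ge\kappa/4$ for all $f$ with $f(x)=y(x)$. If some label is never taken at $x$, we use that label. Now $h(x)=-y(x)$ and $\Phi(x)=\Phi_{y(x)}(x)$ form the required embedding.

For the upper bound, let $\lambda,P,\pi_{\pm1}$ attain $\kappa$, and take a $\lambda$-centered embedding with margin $\gamma>0$. Since $h$ differs from some concept, $\gamma\le1$. The measure $\pi(f,x)=\pi_{-h(x)}(f,x)$ is supported on pairs with $f(x)\ne h(x)$.

Restricting a matrix to a set of columns does not increase $\|\cdot\|_*$. So $\|\pi-\lambda\times P\|_*\le2\kappa$, and in particular $\pi$ has total mass at least $1-2\kappa$. The mean of $\langle w_f,\Phi(x)\rangle$ under $\lambda\times P$ is zero. Grothendieck's inequality, whose constant is less than 2, therefore gives

$$\gamma(1-2\kappa)\le\sum_{f,x}(\pi-\lambda\times P)(f,x)\,\langle w_f,\Phi(x)\rangle\le4\kappa .$$

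Thus $\gamma\le6\kappa$. ∎

A small value of $\kappa$ obstructs both SQ learning and evolution. The first part of the next theorem is the usual reference-distribution argument (see [10]). The second part holds for every tolerance and sample size, and even for exact fitness values.

**Theorem 3.4** *Let $\kappa=\kappa(C)$.*

1. *If $C$ can be learned to error $1/4$ with $q$ statistical queries of tolerance $\tau\le1$, then $\kappa\ge\tau/(3q+6)$.*
2. *If an algorithm satisfies Definition 2.1 for $\epsilon=1/20$, an integer $K$, horizon $T=20K$ and pool size $p$, then $\kappa\ge1/(8T(p+1))$.*

**Proof:** Let $\lambda,P,\pi_{\pm1}$ attain $\kappa$, and put $\pi=(\pi_1+\pi_{-1})/2$. Draw the target $f$ from the first marginal of $\pi$, and let $D_f$ be the law of $x$ given $f$. Write $D_f[\psi]$ for $\mathbf{E}_{D_f}\psi(x,f(x))$. Write $P_0[\psi]$ for the mean of $\psi(x,y)$ when $x\sim P$ and $y$ is an independent uniform label.

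We claim that every $\psi$ with values in $[-1,1]$ satisfies

$$\mathbf{E}_f\big|D_f[\psi]-P_0[\psi]\big|\le2\kappa. \tag{4}$$

Put $\psi_0=\psi-P_0[\psi]$ and $\chi(f)=\mathrm{sign}\,D_f[\psi_0]$. The left side of (4) equals $\frac12\sum_y\mathbf{E}_{\pi_y}[\chi(f)\psi_0(x,y)]$. Replacing each $\pi_y$ by $\lambda\times P$ turns this expression into zero. Since $|\psi_0|\le2$, the replacement changes it by at most $2\kappa$. This proves (4).

For part 1, run the learner with the answers $P_0[\psi]$. Its queries and its output $h$ are then independent of $f$. By (4) and Markov's inequality, some answer is invalid for $(f,D_f)$ with probability at most $2q\kappa/\tau$. Since $P_0[yh(x)]=0$, the output has error at most $1/4$ with probability at most $4\kappa$. The learner must succeed against the oracle that answers $P_0[\psi]$ whenever this is valid. Hence $2/3\le2q\kappa/\tau+4\kappa$, which gives the claim.

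For part 2, the adversary uses the quadratic loss. In each generation it draws a fresh $x\sim D_f$ and presents the point mass on $x$. We compare this process with a reference process in which the labeled point is drawn from $P_0$.

Given the representation and the pool, selection has at most $p+1$ outcomes. The probability of each is a $[0,1]$-valued function of the labeled point. Apply (4) to these functions, with the representation drawn from the reference process. Averaged over $f$, the total variation distance between the two laws of $r_i$ grows by at most $(p+1)\kappa$ per generation.

Under $P_0$ every hypothesis has loss at least $1/2$. One more application of (4) shows that the expected loss in generation $i<T$ is at least

$$1/2-2\kappa-2i(p+1)\kappa\ \ge\ 1/2-2T(p+1)\kappa .$$

On the other hand, Definition 2.1 bounds the expected average loss by $3\epsilon+2K/T=1/4$. Comparing the two bounds proves the claim. ∎

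### 3.1 The Clipped Coordinate Algorithm Does Not Converge

The algorithm of [9] either keeps its hypothesis $\phi$, or adds $\pm\alpha x_i$ and clips the result to $[-1,1]$. The sign and the index $i\in\{0,\dots,n\}$ are uniform, and $x_0\equiv1$. The step size $\alpha$ is polynomially small in $\epsilon$, and the guaranteed gain, and hence the tolerance, is $O(\alpha^2)$.

Selection reveals only the sign of each partial derivative. As with sign-based gradient descent [16], this can point away from the target.

**Theorem 3.5** *There are a fixed distribution on three points of $B_{528}$, a halfspace with constant margin on them, and an adversary that changes only the loss, with the following property. Let $\alpha\le0.01$ and $0<t\le\alpha/2000$, and run the algorithm of [9] from $\phi\equiv0$ with exact fitness values. With probability at least $1-Te^{-\Omega(1/\alpha)}$, each of the first $T$ generations has loss at least $1/600$.*

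**Proof:** Split the coordinates into three blocks of size 176. For $j\in\{1,2,3\}$, let $x^j$ equal $3/44$ on block $j$ and $-1/44$ elsewhere. These are unit vectors, and the distribution is uniform on them. The target $\mathrm{sign}(\sum_{i\ge1}x_i)$ labels all three points $+1$, with margin $1/\sqrt{33}$.

Let $z_j=1-\phi(x^j)$ and $S=z_1+z_2+z_3$. The adversary picks an index $j$ with the largest $z_j$. It uses $\ell(z)=z^2/2$ at $x^j$ and $\ell(z)=2(z/2)^8$ at the other two points. Both losses are well-behaved with bounds $1,1,28$. Whenever $S\ge0.3$, the loss is at least $1/600$.

Suppose that $0.3\le S\le1$. Along any mutation, the slope of the loss is at least $0.09$ at $x^j$ and at most $0.001$ at the other points. A mutation $\pm\alpha x_i$ moves $z_j$ by at least $\alpha/44$. It moves the other two values by a total of at most four times as much as it moves $z_j$. So its gain exceeds $\alpha/2000$ in absolute value, and the gain is positive exactly when $z_j$ decreases.

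Each of the 529 indices therefore has exactly one beneficial sign. When the hypothesis changes, the selected index is uniform. Before clipping, $S$ changes by $-\alpha/44$ for an index in block $j$, by $+\alpha/44$ for an index in another block, and by $-3\alpha$ for the index 0. The mean change is $+\alpha/529$. In this range of $S$, clipping can only increase $S$.

By Hoeffding's lemma, $e^{-cS/\alpha}$ is a supermartingale while $0.3\le S\le1$, for an absolute constant $c>0$. Initially $S=3$, and every step moves $S$ by at most $3\alpha$. Hence each excursion below 1 falls below $0.3$ with probability $e^{-\Omega(1/\alpha)}$. There are at most $T$ excursions. ∎

### 3.2 A Computational Lower Bound

We use the class with which Blum [1] separated PAC learning from mistake-bound learning. Bun [4] showed that this class is privately learnable. We need the fact that it is efficiently SQ learnable.

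**Theorem 3.6** *If one-way functions exist, some efficiently SQ learnable class is not efficiently evolvable in changing environments.*

**Proof:** Label a complete binary tree of depth $k$ with $k$-bit keys, as in [12]. The root key specifies the concept, and a length-doubling pseudorandom generator [14] maps each key to the keys of the two children. For a leaf $i$, let $W(i)$ list the keys of the right siblings of the nodes on the path to $i$. The concept is positive on $(i,W)$ exactly when $W=W(i)$ and the key of $i$ begins with 1.

The construction has two properties [1]. From $i$ and $W(i)$ one can efficiently compute $W(i')$ and the key of $i'$ for every leaf $i'>i$. For a random root key, no efficient algorithm given $i$ and $W(i)$ predicts the first bit of the key of $i$ with non-negligible advantage.

Present the point masses on $(i,W(i))$ in decreasing order of $i$, with quadratic loss. Each point suffices to simulate all earlier generations. So an efficient evolution algorithm has negligible correlation with the current label, and its expected average loss over polynomially many generations is at least $1/2-o(1)$. As in Theorem 3.4, this contradicts Definition 2.1.

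To learn the class, put $\tau=\epsilon/(5k+5)$ and walk down from the root. At each node, estimate within $\tau$ the probability of a positive example whose leaf lies below the left child.

- If the estimate is below $4\tau$, move right.
- Otherwise the true probability is at least $3\tau$. All these examples contain the key of the right child, so each bit of that key can be read with one query. Read the key and move left.

On reaching a leaf $i$ we know $W(i)$, and hence the concept on all leaves to its right. One more query either shows that $(i,W(i))$ is positive or shows that the positive mass at $i$ is at most $5\tau$. Predict $-1$ wherever the label is unknown. The error is at most $5(k+1)\tau=\epsilon$. ∎

## 4 Evolvability in Changing Environments

Since performance is no longer a potential function, we measure progress in a separate state space. Mutations propose uniformly random directions in that space. Selection then returns a random direction from a cap around the average feature vector of the current mistakes. Unlike the coordinate signs of Section 3.1, this direction has a mean parallel to that average, whatever the scale of the loss. The following definition isolates what we need.

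**Definition 4.1** *Let $N\ge3$ and $M\ge1$ be integers, and let $0<2\xi\le\omega\le1$. Suppose that each list $\sigma$ of fewer than $M$ unit vectors of $\mathbb{R}^N$ is assigned a hypothesis $h_\sigma:X\to\{-1,1\}$ and a map $\Phi_\sigma:X\to B_N$. A* mistake vector *for $(f,\sigma)$ is a vector $v=\mathbf{E}_{x\sim Q}\Phi_\sigma(x)$, where $Q$ is any distribution on $\{x:h_\sigma(x)\ne f(x)\}$.*

*A* play *for $f$ starts from the empty list. In each round a randomized opponent either stops, or chooses a mistake vector $v$, a vector $e$ with $\|e\|\le\xi$, and a cap around $v+e$. A uniformly random point of the cap is then appended to the list.*

*The assignment is a* steering scheme *for $C$ and $\epsilon$ if, for every $f\in C$:*

1. *every mistake vector, for every $\sigma$, has norm at least $\omega$;*
2. *against every opponent, the play completes $M$ rounds with probability at most $\epsilon/4$.*

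**Theorem 4.2** *Given a steering scheme for $C$ and $\epsilon$, and a horizon $T$, there is an evolution algorithm with $1/t,p,s\le\mathrm{poly}(M,N,1/\xi,1/\epsilon,T)$. For every $f\in C$ and every adversary, the following holds for the first $T$ generations with probability at least $1-\epsilon$.*

1. *From a clean representation (defined below), at most $2M$ generations are bad. Every change of representation has positive gain in the environment that selects it.*
2. *From any representation, at most $4M+J$ generations are bad, where $J=O(M\sqrt N/(\omega\epsilon))$. All changes have positive gain outside one interval of at most $J$ generations. The decreases in performance within that interval sum to at most $\epsilon/4$.*

**Proof:** Set

$$\beta=\frac\epsilon4,\qquad \delta=\frac{\xi\omega A\epsilon}{64B\sqrt N},\qquad \theta=\frac{\omega A\delta\epsilon}{64\sqrt N},\qquad t=\frac{\beta\theta}{4M},\qquad J=\Big\lceil\frac{6MB\delta}{\theta}\Big\rceil,\qquad \rho=\frac\epsilon{8T}.$$

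Then (3) applies to $\delta$, and we have $B\delta^2=\xi\theta$ and $\theta\le1$.

*Representations.* A representation is a triple $(\sigma,\sigma',j)$. Here $\sigma=(u_1,\dots,u_k)$ and $\sigma'$ are lists of unit vectors with $k\le M$ and $|\sigma'|<M$. The counter $j\in\{0,\dots,J-1\}$ is zero unless $k=M$. The representation is *clean* if $\sigma$ is empty. Write $g=h_{\sigma'}$, let $\sigma_i$ be the prefix of $\sigma$ of length $i$, and define

$$\Delta(x,y)=\Big(1-\frac jJ\Big)\frac1{2M}\sum_{i=1}^k\langle u_i,\Phi_{\sigma_{i-1}}(x)\rangle\,\mathbf 1[y\ne h_{\sigma_{i-1}}(x)] .$$

Note that $|\Delta|\le1/2$. On input $x$, the hypothesis outputs $g(x)$ with probability $1-\beta$. Otherwise it draws a uniform label $y$. It then outputs $-y(1-\delta)$ with probability $\frac12+\Delta(x,y)$, and $-y$ with the remaining probability.

Fix an environment, and let $\mathrm{err}(h)=\mathbf{Pr}_D[h\ne f]$. Let $\ell_x$ be the function $\ell$ for the loss $L_x$ and the label $f(x)$. Put $b_x=2-\ell_x(2-\delta)$ and $c_x=\ell_x(\delta)$. These are the benefit of softening a wrong output and the cost of softening a correct one. The loss of the representation is exactly

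$$2(1-\beta)\,\mathrm{err}(g)+\frac\beta2\,\mathbf{E}_D\Big[2-\big(\tfrac12+\Delta(x,f(x))\big)b_x+\big(\tfrac12+\Delta(x,-f(x))\big)c_x\Big]. \tag{5}$$

*Mutations.* When $k<M$, there are three kinds of mutation.

- With probability $\rho$, a *switch* replaces $\sigma'$ by $\sigma$.
- With probability $\rho$, a *probe* appends a uniform unit vector $u$ to $\sigma$.
- Otherwise the representation is unchanged.

When $k=M$, the only mutation is a *reset step*, which increments $j$. When $j$ would reach $J$, the step instead empties $\sigma$ and sets $j=0$. Restarting through neutral steps is a device from [7, 15].

*Gains of probes.* By (5), a probe $u$ has gain $\frac\beta{4M}\langle u,V\rangle$, where

$$V=\mathbf{E}_D\big[b_x\Phi_\sigma(x)\mathbf 1[h_\sigma\ne f]\big]-\mathbf{E}_D\big[c_x\Phi_\sigma(x)\mathbf 1[h_\sigma=f]\big].$$

So the gain is at least $t$ exactly when $\langle u,V\rangle\ge\theta$. Put $m=\mathbf{E}_D[b_x\mathbf 1[h_\sigma\ne f]]$. If $m>0$, the first term of $V$ equals $mv$ for a mistake vector $v$. By (3), the second term has norm at most $\xi\theta/2$. We draw two conclusions.

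(a) Suppose that the probes of gain at least $t$ have positive probability. Then $\|V\|>\theta$, so $m\ge\theta/2$. Hence $V=m(v+e)$ with $\|e\|\le\xi$, and these probes form a cap around $v+e$.

(b) In a bad generation with $k<M$, either the switch has gain at least $2t$, or at least a $3/32$ fraction of the probes have gain at least $t$. To see this, note that the loss is at most $2\,\mathrm{err}(g)+2\beta$, so $\mathrm{err}(g)>\epsilon/4$. If $\mathrm{err}(h_\sigma)<\epsilon/8$, the switch gains at least $\epsilon/8\ge2t$. Otherwise $m\ge A\delta\epsilon/16$. In that case $\|V\|\ge m\omega-\xi\theta/2\ge2\sqrt N\theta$, and (1) applies.

*Gains of reset steps.* A reset step changes $\Delta$ by at most $1/(2J)$ at every point. Since $b_x+c_x\le\min\{4,3B\delta\}$, it changes performance by at most $\min\{\beta/J,\,t/2\}$.

*Removing sampling error.* Take

$$p=\Big\lceil\frac{32}{3\rho}\ln\frac{4T}\epsilon\Big\rceil,\qquad \zeta=\frac{t\epsilon}{32pT\sqrt N},\qquad s=O\Big(\zeta^{-2}\log\frac{pT}\epsilon\Big).$$

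We compare the real process with an *ideal* one that uses the same pools and samples. In the ideal process, a probe is beneficial when its true gain is at least $t$. The switch is beneficial when its true gain is at least $2t$, or when its true gain is positive and its estimated gain is at least $t$. A uniform beneficial member of the pool is selected, and the representation is kept if there is none. Reset steps are always taken.

The two processes agree unless one of three events occurs.

- Some estimate of performance is off by more than $\zeta/2$. By Hoeffding's inequality, we can choose $s$ so that this has probability at most $\epsilon/8$.
- Some probe has gain in $[t-\zeta,t+\zeta]$. This requires $\frac\beta{4M}\|V\|\ge t/2$, and it confines $\langle u,V\rangle/\|V\|$ to an interval of length at most $4\zeta/t$. Over all pools, the probability is at most $4pT\sqrt N\zeta/t=\epsilon/8$.
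- In a generation with $k<M$ and no beneficial mutation, the representation is not kept. The unchanged representation is neutral. So, given the pool, the chance of this event is at most the fraction of switches and probes in the pool. The total probability is at most $2\rho T=\epsilon/4$.

*The ideal process.* Condition on the past, the environment, the kinds of the pool members, and which of them are beneficial. The estimated gain of the switch is independent of the directions of the probes. So a selected probe is uniform among the probes of gain at least $t$. By (a), the probes selected after a clean representation form a play for $f$. Except with probability $\epsilon/4$, there are fewer than $M$ of them.

For each value of $\sigma$ at most one switch is selected, because a second switch would have gain zero. Hence fewer than $2M$ changes follow a clean representation. By (b) and the choice of $p$, every bad generation with $k<M$ causes a change, except with total probability $\epsilon/4$. The failure probabilities sum to at most $\epsilon$, which proves part 1.

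From an arbitrary representation, at most $M$ probes and $M$ switches occur before $k=M$. Conclusion (b) still applies, since condition 1 of Definition 4.1 holds for every list. At most $J$ reset steps then lead to a clean representation, after which the analysis above applies. This proves part 2. ∎

### 4.1 Classes with a Non-Negligible Centered Margin

The general steering scheme maintains a prior over $C$. Centering is exactly what keeps its multiplicative update normalized.

**Lemma 4.3** *Let $\omega=\mathrm{CM}(C)/4$ and $\xi=\omega/2$. For every $\epsilon$, the class $C$ has a steering scheme with*

$$N=O\big(\omega^{-2}\log(|C||X|)\big),\qquad M=O\big(\omega^{-1}\sqrt N\,\log(|C|/\epsilon)\big).$$

**Proof:** Every prior has a centered embedding with margin $2\omega$. The Johnson–Lindenstrauss lemma gives a linear map into $\mathbb{R}^N$ that preserves all inner products among its vectors up to $\omega/4$. Linear maps preserve centering. After rescaling, we can therefore fix for each $\lambda$ a $\lambda$-centered embedding in $\mathbb{R}^N$ with margin $\omega$. We may assume that $N\ge\omega^{-2}$.

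Associate the uniform prior with the empty list. If $\sigma$ has prior $\lambda$, take $h_\sigma$, $\Phi_\sigma$ and $(w_f)$ from the embedding of $\lambda$. Appending $u$ to $\sigma$ produces the prior

$$\lambda'(f)=\lambda(f)\big(1+\eta\langle w_f,u\rangle\big),\qquad \eta=1/112.$$

This is a probability distribution because $\mathbf{E}_\lambda w_f=0$.

Fix the target $f$. Every mistake vector satisfies $\langle w_f,v\rangle\ge\omega$, which gives condition 1. It follows that $c=\langle w_f,v+e\rangle/\|v+e\|$ lies in $[\omega/4,1]$. Let $u$ be uniform on a cap around $v+e$, and put $Y=\langle w_f,u\rangle$. By (2),

$$\mathbf{E}[Y\mid\mu]=c\mu,\qquad \mathbf{E}[Y^2\mid\mu]\le c^2\mu^2+\frac1{N-1}\le c\mu+\frac2N .$$

We use the inequality $1/(1+y)\le1-y+2y^2$, valid for $|y|\le1/2$, together with $1/N\le\omega/\sqrt N$. This gives

$$\mathbf{E}\Big[\frac{\lambda(f)}{\lambda'(f)}\Big]\le1-\frac{\eta c\,\mathbf{E}\mu}2+\frac{4\eta^2}N\le1-\frac{\eta\omega}{\sqrt N}\Big(\frac1{14}-4\eta\Big)=1-\frac{\omega}{3136\sqrt N}.$$

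Let $Z_k$ equal $1/\lambda(f)$ after $k$ rounds, and let it be zero if the play has stopped earlier. Then $Z_0=|C|$, and $Z_M\ge1$ whenever the play completes $M$ rounds. The probability of completing $M$ rounds is thus at most

$$\mathbf{E}Z_M\le|C|\exp\Big(-\frac{M\omega}{3136\sqrt N}\Big).$$

This is at most $\epsilon/4$ for the stated $M$. ∎

We can now prove the characterization.

**Theorem 4.4** *Let $\log|C|$ and $\log|X|$ be polynomial in $n$. The following are equivalent:*

1. *$C$ is evolvable in changing environments;*
2. *$C$ is SQ learnable;*
3. *$\mathrm{CM}(C)\ge1/\mathrm{poly}(n)$;*
4. *$C^*$ is SQ learnable.*

*From a clean start, the number of bad generations can be bounded by $O\big(\mathrm{CM}(C)^{-2}\sqrt{\log(|C||X|)}\,\log(|C|/\epsilon)\big)$.*

**Proof:** By Theorems 3.3 and 3.4, each of conditions 1 and 2 implies condition 3. Lemma 4.3 and Theorem 4.2 show that condition 3 implies condition 1, with the stated bound.

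To derive condition 2 from condition 3, let an SQ algorithm act as the opponent in the scheme of Lemma 4.3. In each round it estimates $\mathrm{err}(h_\sigma)$ within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, it stops and outputs $h_\sigma$.

Otherwise $\mathrm{err}(h_\sigma)\ge\epsilon/2$. The algorithm then estimates each coordinate of $\mathbf{E}_D[\Phi_\sigma\mathbf 1[h_\sigma\ne f]]$ within $\xi\epsilon/(2\sqrt N)$. The resulting vector equals $\mathrm{err}(h_\sigma)(v+e)$, for a mistake vector $v$ and some $\|e\|\le\xi$. The algorithm appends a uniform point of the hemisphere around this vector. With probability at least $3/4$ it stops within $M$ rounds, having used at most $M(N+1)$ queries.

Finally, Theorem 3.3 shows that condition 3 holds for $C$ exactly when it holds for $C^*$. Applying the equivalence of conditions 2 and 3 to $C^*$ completes the proof. ∎

### 4.2 Efficient Evolvability of Linear Threshold Functions

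For $X\subseteq B_n$ and $\gamma\in(0,1]$, let $\mathrm{HS}_\gamma(X)$ consist of the functions $\mathrm{sign}(\langle w,x\rangle+w_0)$ with $\|w\|,|w_0|\le1$ and $|\langle w,x\rangle+w_0|\ge\gamma$ on $X$. For this class we replace the prior by an ellipsoid. A probe applies a small random affine map to the ellipsoid.

**Theorem 4.5** *The class $\mathrm{HS}_\gamma(X)$ has an efficiently computable steering scheme with $N=O(n^2)$, $M=O(n^4\log^2(2/\gamma)\log(2n/\epsilon))$ and $1/\xi\le\mathrm{poly}(M)$. Consequently, it is efficiently evolvable in changing environments whenever $\gamma\ge2^{-\mathrm{poly}(n)}$.*

**Proof:** Let $d=n+1$. Replace $x$ by $(x,1)/\sqrt2$, and put $w^{(0)}=(w,w_0)/\sqrt2$. For $j=1,\dots,d$, let $w^{(j)}$ be $w^{(0)}$ plus $\gamma/2$ times the $j$-th basis vector. All $d+1$ of these vectors have norm at most 2 and satisfy $f(x)\langle w^{(j)},x\rangle\ge0$ on $X$.

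Put $\Lambda=\ln(4(d+2)/\epsilon)$, and let $M$ be the least integer with

$$\sqrt{M/\Lambda}>320d^2\big(1+\ln(16/\gamma)\big). \tag{6}$$

Set $\eta=1/(40\sqrt{M\Lambda})$, $N=d^2+d$, $\omega=1/\sqrt{2d}$ and $\xi=\eta/(3d)$.

*The scheme.* Each list determines an invertible affine map $F(w)=H(w-c)$ of $\mathbb{R}^d$. For the empty list, $F(w)=w/4$. View a vector of $\mathbb{R}^N$ as a pair $u=(U,u')$ consisting of a $d\times d$ matrix and a vector. Appending $u$ replaces $F$ by $(I+\eta U)F+\eta u'$. Define

$$h(x)=\mathrm{sign}\langle c,x\rangle,\qquad z(x)=-h(x)\frac{H^{-\top}x}{\|H^{-\top}x\|},\qquad \Phi(x)=\frac1{\sqrt2}\big(z(x)z(x)^\top,\,-z(x)\big).$$

The matrix part of every mistake vector $v$ has trace $1/\sqrt2$. Hence $\|v\|\ge\omega$, which is condition 1.

In a round of play we have $\omega/2\le\|v+e\|\le2$. By (2), the appended vector therefore has conditional mean

$$\mathbf{E}u=\nu v+e',\qquad \frac1{5d}\le\nu\le3\sqrt d,\qquad \|e'\|\le\nu\xi\le\frac\eta{\sqrt d}. \tag{7}$$

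We show that the ellipsoid $\{w:\|F(w)\|\le1\}$ keeps every $w^{(j)}$, and that its volume shrinks.

*The ellipsoid keeps the solutions.* Fix $j$, let $q=F(w^{(j)})$, and suppose that $\|q\|\le1$. If $h(x)\ne f(x)$, then $f(x)\langle c,x\rangle\le0$, and so

$$\langle q,z(x)\rangle=\frac{f(x)\langle w^{(j)}-c,x\rangle}{\|H^{-\top}x\|}\in[0,1].$$

It follows that $\langle\Phi(x),(qq^\top,q)\rangle=(\langle q,z\rangle^2-\langle q,z\rangle)/\sqrt2\le0$ at every mistake. Hence $\langle v,(qq^\top,q)\rangle\le0$ as well.

One round changes $\|q\|^2$ by

$$2\eta\langle u,(qq^\top,q)\rangle+\eta^2\|Uq+u'\|^2 .$$

Both $\|(qq^\top,q)\|$ and $\|Uq+u'\|$ are at most $\sqrt2$. So the change is at most $4\eta$ in absolute value, and by (7) its conditional mean is at most $5\eta^2$.

Initially $\|q\|^2\le1/4$. Stop the process if the play ends or if $\|q\|$ exceeds 1. By the maximal Azuma–Hoeffding inequality, except with probability $e^{-\Lambda}$ the stopped process stays below

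$$1/4+5\eta^2M+4\eta\sqrt{2M\Lambda}<1$$

for $M$ rounds. When this holds for every $j$, each column $(2/\gamma)(F(w^{(j)})-F(w^{(0)}))$ of $H$ has norm at most $4/\gamma$. Hadamard's inequality then gives

$$\ln\det H\le d\ln(4/\gamma). \tag{8}$$

*The ellipsoid shrinks.* One round changes $\ln\det H$ by $\ln\det(I+\eta U)$. We have $|\mathrm{tr}\,U^k|\le\|U\|_F^k\le1$ for $k\ge2$. The power series of the logarithm thus shows that the change is within $\eta^2$ of $\eta\,\mathrm{tr}\,U$. Its absolute value is at most $2\eta\sqrt d$. By (7), its conditional mean is at least

$$\eta\big(\nu/\sqrt2-\eta\big)-\eta^2\ge\frac\eta{8d}-2\eta^2 .$$

Apply the Azuma–Hoeffding inequality once more. Except with probability $e^{-\Lambda}$, a play that completes $M$ rounds ends with

$$\ln\det H\ge-d\ln4+\frac{M\eta}{8d}-2\eta^2M-2\eta\sqrt{2dM\Lambda}\ge\frac{\sqrt{M/\Lambda}}{320d}-d(1+\ln4).$$

By (6), this contradicts (8). Hence the play completes $M$ rounds with probability at most $(d+2)e^{-\Lambda}=\epsilon/4$, which is condition 2.

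The maps $h$ and $\Phi$ are computed by matrix multiplication and inversion. So the algorithm of Theorem 4.2 is efficient. ∎

We close with two remarks and a corollary.

**Remark 4.6** *Exact real arithmetic is not needed. Round each probe direction to $b$ bits, compute $\Phi$ to $b$ bits, and keep the unrounded direction in the analysis. The gains of probes change by at most $\mathrm{poly}(n)2^{-b}$, which is absorbed into $\zeta$. The increments of $\|q\|^2$ and $\ln\det H$ depend only on $q$ and $u$, so they also change by at most $\mathrm{poly}(n)2^{-b}$. A polynomial value of $b$ therefore suffices, and the entries of $H$ then have polynomial length.*

**Remark 4.7** *Suppose that the distribution is fixed and only the loss changes, as in Remark 4.8 of [9]. In the algorithm of Theorem 4.2, $\mathrm{err}(g)$ then never increases. By (5), every generation after the first good one has loss at most $3\epsilon/2$. So the algorithm converges in the usual sense, for every sequence of well-behaved losses.*

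Every linear threshold function over $\{0,1\}^n$ has a representation with integer weights of magnitude $2^{O(n\log n)}$ [22]. After the cube is scaled into $B_n$, its margin is at least $2^{-O(n\log n)}$.

**Corollary 4.8** *Linear threshold functions over $\{0,1\}^n$, and in particular decision lists, are efficiently evolvable in changing environments.*
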